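# A Randomized (1 + 1/e − Ω(1/(log n log log n)))-Approximation Algorithm for the Stable Marriage Problem with One-Sided Ties

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of finding a largest weakly stable matching of $n$ men and $n$ women, when preference lists may be incomplete and only the women's lists may contain ties. Iwama, Miyazaki, and Yanagisawa gave a 25/17-approximation algorithm for it. The best known ratio is now $1+1/e$, due to Lam and Plaxton, and it matches the integrality gap of the standard linear program. In this paper, we give a randomized polynomial-time algorithm that, with high probability, achieves the ratio $1+1/e-\Omega(1/(\log n\log\log n))$. The lengths of the lists and of the ties are unrestricted. The improvement is in the lower-order term, and it cannot be certified by the standard linear program. We obtain it from a semidefinite relaxation.

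**Keywords** stable marriage · one-sided ties · approximation algorithm · semidefinite programming · integrality gap

## 1 Introduction

In the *stable marriage problem* [8], men and women rank each other, and the task is to pair them so that no man and woman would both rather be together than keep their assignments. A stable matching exists, and is easy to find, even when preference lists are incomplete and contain ties. In that case, however, stable matchings can differ in size. Finding a largest one is called *MAX SMTI*, and is NP-hard even if ties occur on one side only [21]. This one-sided case models a market in which applicants rank positions strictly while institutions sort applicants into grades.

For one-sided ties, Király [14] obtained the ratio 3/2. Iwama, Miyazaki, and Yanagisawa [11] improved it to 25/17 by using the solution of a linear program (LP) to break ties. Later ratios include 22/15 by Huang and Kavitha [10], 19/13 by Dean and Jalasutram [6], and 13/9 by Bauckholt, Pashkovich, and Sanità [3]. Lam and Plaxton then obtained $\ln 4$ [17] and finally $1+1/e$ [18]. They also proved the ratio $1+(1-1/L)^L$ for ties of length at most $L$ [19], which is $1+1/e-\Theta(1/n)$ when ties are unrestricted. To our knowledge these are the best known guarantees. They match the lower bound of [11] on the integrality gap of the LP, so further progress needs a better upper bound on the optimum.

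**Our Contributions.** We give a randomized polynomial-time algorithm for MAX SMTI with one-sided ties. It always outputs a stable matching. For $n\ge16$, with probability at least $1-e^{-n}$ its ratio is at most
$$1+\frac1e-\frac{c}{\ln n\,\ln\ln n},$$
where $c>0$ is an absolute constant (Theorem 1). The same bound holds for the integrality gap of our semidefinite program (SDP). We do not lower the limiting constant $1+1/e$, and $c$ is small. The bound improves on [18] for every $n$, and on [19] once $L$ exceeds a constant multiple of $\log n\log\log n$.

The idea is as follows. In the algorithm of Lam and Plaxton, each man has a priority that rises as he is rejected, and the fractional solution determines the priority at which he may first propose to each woman. Their analysis can be nearly tight only if most matched men finish with priority close to $1-1/e$. We run such a process a second time, postponing the proposals of each man $m$ by a small amount $s_m$. Suppose that both runs are nearly worst-case, and that $s$ varies slowly in a metric defined by the SDP. We show that most matched men must then finish the second run with priority close to $1-1/e+s_m$. On the other hand, tie-breaking forces men who compete for the same woman to finish with almost equal priorities. We construct random delays for which, with constant probability, these two requirements are incompatible.

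The proposal process and the underlying charging argument are adapted from [11, 18]. We implement priorities by copies of pairs, in the manner of Yokoi [25]. The delays rely on the structure theorem of Arora, Rao, and Vazirani [1] and Lee [20], which Karakostas [13] used for a lower-order improvement for vertex cover. The new parts are the comparison of the two runs (Lemma 2) and the geometric obstruction (Lemma 3).

**Related Results.** With one-sided ties, MAX SMTI is NP-hard to approximate within a ratio below 21/19, and below 5/4 under the Unique Games Conjecture [9]. A proof of that conjecture has recently been announced [24]; we do not use it. With ties on both sides, the ratio 3/2 is achievable [22], and its constant is optimal under a strong form of the conjecture [7]. If all ties have length at most $L$, the two-sided problem has a $(3L-2)/(2L-1)$-approximation algorithm [15].

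## 2 Preliminaries

An instance $I$ has $n$ men and $n$ women. Let $A$ be the set of mutually acceptable pairs. Each man ranks his acceptable women strictly, while a woman's list may contain ties. We write $\succ_i$, $=_i$, and $\succeq_i$ for the strict preference, indifference, and weak preference of person $i$. A *matching* $M$ is a set of disjoint pairs of $A$, and $M(i)$ is the partner of $i$. A person without a partner is *single*. A pair $(m,w)\in A\setminus M$ *blocks* $M$ if each of $m$ and $w$ is single or strictly prefers the other to his or her partner. A matching that no pair blocks is *stable*, and $opt(I)$ is the largest size of a stable matching. We assume $A\neq\emptyset$ and $n\ge16$, since smaller instances can be solved exhaustively.

The *options* of a person $i$ are the pairs of $A$ containing $i$, together with a symbol $\bot_i$ that stands for being single and is ranked strictly last. Our relaxation has a vector $z_o$ for each option $o$, and one more vector $z_0$. For $(m,w)\in A$ put
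$$H(m,w)=\sum_{w'\succ_m w}z_{(m,w')},\qquad B(m,w)=z_{\bot_w}+\sum_{m\succ_w m'}z_{(m',w)} .$$
A *prefix* of a man is the sum of the vectors of an initial segment of his options, possibly empty. Let $\mathcal F$ consist of all prefixes and all vectors $B(m,w)$. The program $SDP(I)$ maximizes $\sum_{o\in A}\|z_o\|^2$ subject to:

$$\|z_0\|=1,\qquad \sum_{o\text{ an option of }i}z_o=z_0\quad\text{for every person } i; \tag{1}$$
$$\langle z_o,z_{o'}\rangle\ge0\ \text{ for all }o,o',\ \text{ with equality for distinct options of one person}; \tag{2}$$
$$\langle B(m,w),\,z_0-H(m,w)\rangle=0\quad\text{for all }(m,w)\in A; \tag{3}$$
$$\|F-F''\|^2\le\|F-F'\|^2+\|F'-F''\|^2\quad\text{for all }F,F',F''\in\mathcal F. \tag{4}$$

Given a stable matching, let $z_o=z_0$ for the options it uses and $z_o=0$ for the others. This is feasible. In particular, (3) says that if $w$ does worse than $m$, then $m$ does strictly better than $w$. That follows from stability because the list of $m$ is strict. Hence the optimal value $Z$ is at least $opt(I)$.

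The program has polynomial size. As is customary in SDP rounding, we work with an exact optimum and real arithmetic. Computing to precision $2^{-\mathrm{poly}(n)}$ adds only negligible errors to our estimates.

Fix an optimal solution, and put
$$x_o=\|z_o\|^2=\langle z_o,z_0\rangle,\qquad a(m,w)=\|H(m,w)\|^2,\qquad b(m,w)=\|B(m,w)\|^2 .$$
The values $x_o$ of each person's options sum to 1, and $a(m,w)$ and $b(m,w)$ are the corresponding partial sums. If $m\succeq_w m'$, then $B(m',w)$ is a subsum of $B(m,w)$. So (2) and (3) give $\langle B(m',w),H(m,w)\rangle=b(m',w)$, and hence
$$\|H(m,w)-B(m',w)\|^2=a(m,w)-b(m',w)\ge0\qquad(m\succeq_w m'). \tag{5}$$
The inequality $b(m,w)\le a(m,w)$ is the stability constraint of the LP in [11].

We use the following known result. It combines a theorem of Charikar et al. [5] with the Johnson–Lindenstrauss lemma [12]; see [16, Sec. 1].

**Proposition 1** *For any $k\ge2$ points of a Euclidean space and any $\tau>0$, there is a random partition of the points into clusters of diameter at most $\tau$ that separates each pair $v,v'$ with probability $O(\sqrt{\ln k})\,\|v-v'\|/\tau$.*

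## 3 Approximation Algorithm

Let $\eta\in(0,1/10]$ be a sufficiently small absolute constant. Constants hidden in $O(\cdot)$ never depend on $\eta$ or on the instance. Put
$$\theta=1-\frac1e,\quad \Delta=\frac{\eta^6}{100\sqrt{\ln n}},\quad \delta=\frac{\eta\Delta}{\sqrt{\ln\ln n}},\quad \varepsilon=\eta^2\delta^2,\quad K=\lceil1/\varepsilon\rceil .$$
We write $t^+=\max\{t,0\}$ and $\varphi(t)=\min\{1,t^+\}$.

The proposal procedure takes a *delay* $s_m\in[0,\delta]$ for each man $m$.

---
**Algorithm 1** PROPOSE($s$)

1. For each $(m,w)\in A$ and each level $\ell\in\{1,\dots,K\}$ with $\ell/K\ge\min\{1,a(m,w)+s_m\}$, create a copy $(m,w,\ell)$.
2. Each man sorts his copies by increasing level, and within a level by his preference.
3. While some single man has an unused copy, the lowest-indexed such man proposes his next copy.
4. The woman who receives it keeps the better of this copy and the one she holds, if any. She compares first by her preference and then by larger level. If both agree, she keeps the old copy.
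5. When no further proposal is possible, return the matching $M$ formed by the held copies.
---

An execution of PROPOSE is called a *run*. It makes at most $Kn^2$ proposals. If the copy $(m,w,\ell)$ is held at the end, define
$$p_m=\frac{\ell-1}K,\qquad r_m=(p_m-s_m)^+,\qquad q_w=\frac\ell K,\qquad u_w=b(m,w).$$
For a single man put $p_m=r_m=1$.

**Proposition 2** *The matching $M$ is stable, and the following hold.*

*(i) If $(m,w)\in M$, then $q_w\le p_m+\varepsilon$ and $u_w\le q_w$. If also $q_w<1$, then $a(m,w)+s_m\le q_w$.*

*(ii) Let $(m,w)\in A$, where $m$ is single or $a(m,w)<r_m$. Then $w$ is matched and $M(w)\succeq_w m$. If $M(w)=_w m$, then $q_w\ge p_m$.*

*Proof* A woman ends with a copy at least as good as every copy she has received. A single man has proposed to all his acceptable women at level $K$. A matched man has proposed, at his final level, to every woman he prefers to his partner, since $a(m,\cdot)$ is nondecreasing along his list. Hence no pair blocks $M$.

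Part (i) follows from Step 1 and $b(m,w)\le a(m,w)\le1$. In (ii), if $m$ is matched, then $a(m,w)+s_m<p_m$. So the copy $(m,w,Kp_m)$ exists, and it was proposed. The same copy was proposed if $m$ is single. □

We next define the delays. For each man $m$, divide $[0,1)$ into consecutive half-open intervals $I_o$ of length $x_o$, one for each of his options, in order of preference. The interval of $(m,w)$ thus starts at $a(m,w)$. Let $\lambda_o$ be the fraction of $I_o$ lying in $[0,\theta)$, with $\lambda_o=0$ if $x_o=0$. Put
$$\bar y_m=\sum_{o\text{ an option of }m}\lambda_oz_o,\qquad y_m=\bar y_m+\sqrt{\theta-\|\bar y_m\|^2}\;f_m,\qquad d(m,m')=\|y_m-y_{m'}\|^2 .$$
Here the $f_m$ are orthonormal vectors orthogonal to the SDP solution. Note that $\|\bar y_m\|^2\le\sum_o\lambda_ox_o=\theta$, so $\|y_m\|^2=\theta$. Lemma 4 below shows that $d$ satisfies the triangle inequality.

---
**Algorithm 2** GSA-SDP

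1. Solve $SDP(I)$. Run PROPOSE(0), and let $X$ be the set of men it matches.
2. Repeat the following $\lceil n/\eta\rceil$ times independently.
   - (a) Draw a standard Gaussian vector $\xi$.
   - (b) Say that $m,m'\in X$ *conflict* if $d(m,m')\le\Delta$ and $|\langle\xi,y_m-y_{m'}\rangle|\ge\eta$. Scanning pairs in a fixed order, greedily choose a maximal set $P$ of disjoint conflicting pairs. Let $U$ be the set of men of $X$ not covered by $P$.
   - (c) For every man $m$, set
   $$s_m=\delta\cdot\min\Big(\{1\}\cup\big\{\varphi(\langle\xi,y_k\rangle)+d(m,k)/\Delta:\ k\in U\big\}\Big).$$
   - (d) Run PROPOSE($s$).
3. Return the largest matching found.
---

Intuitively, $y_m$ represents the event that the partner of $m$ lies in the best $\theta$-fraction of his fractional assignment. The delay $s_m$ is a scaled and truncated random projection of $y_m$, corrected so that men who are close in $d$ get almost the same delay. The algorithm runs in polynomial time, and its output is stable by Proposition 2.

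## 4 Analysis of the Approximation Ratio

### 4.1 Overview of the Analysis

Call a run *tight* if its matching $M$ satisfies $Z\ge(1+1/e-\varepsilon)|M|$. It suffices to find one run that is not tight. We call PROPOSE(0) the *base run*, and put $N=|X|$.

A *point* is a pair $(m,t)$, where $m$ is a man and $t\in[0,1)$. It *lies at* $w$ if $t\in I_{(m,w)}$, and it is *idle* if $t\in I_{\bot_m}$. We give each man's copy of $[0,1)$ the Lebesgue measure. The non-idle points have total measure $Z$, and the points at any one woman have measure at most 1. Inside an integral over points, $m$ and $w$ denote the man of the point and the woman at whom it lies. Let $J$ be the set of non-idle points in $X\times[0,1/2)$.

The analysis rests on three lemmas, proved in Secs. 4.4–4.6.

**Lemma 1** *The delays of Step 2(c) always satisfy*
$$0\le s_m\le\delta,\qquad |s_m-s_{m'}|\le\eta\,d(m,m')\qquad\text{for all men }m,m'. \tag{6}$$
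*Moreover, $\mathbb E\sum_{m\in X}\big(s_m/\delta-\varphi(\langle\xi,y_m\rangle)\big)^2\le3\eta N$.*

**Lemma 2** *Let $s$ satisfy (6), and suppose that the base run and PROPOSE($s$) are both tight. Then the outcome of the latter run determines numbers $h_i\in[0,1]$, one for each person, such that*
$$\sum_{m\in X}(h_m-s_m/\delta)^2=O(\eta N),\qquad \int_J|h_m-h_w|=O(\delta N).$$

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. If the base run is tight, then for any vectors $v_i$, one for each person,*
$$\sum_{m\in X}\|v_m-y_m\|^2+\sqrt{\ln n}\int_J\|v_m-v_w\|\ \ge\ c_0N .$$

From these lemmas we obtain our result.

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for every instance $I$ of MAX SMTI with one-sided ties and $n\ge16$. GSA-SDP runs in polynomial time and returns a stable matching $M$. With probability at least $1-e^{-n}$,*
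$$opt(I)\le Z\le\Big(1+\frac1e-\frac{c}{\ln n\,\ln\ln n}\Big)|M| .$$

*Proof* We have $\varepsilon=c/(\ln n\ln\ln n)$ with $c=\eta^{16}/10^4$. So we may assume that the base run is tight. It is enough to show that one iteration of Step 2 gives a non-tight run with probability at least $\eta$. Suppose that this probability is less than $\eta$.

Let $h_i(\xi)$ be given by Lemma 2 when the run for $\xi$ is tight, and let $h_i(\xi)=0$ otherwise. Lemmas 1 and 2 yield
$$\mathbb E\sum_{m\in X}\big(h_m-\varphi(\langle\xi,y_m\rangle)\big)^2=O(\eta N),\qquad \mathbb E\int_J|h_m-h_w|=O(\delta N). \tag{7}$$

For a measurable function $f(\xi)$ with $|f|\le1$ and any $\lambda>0$, we have
$$\|\mathbb E[\xi f]\|^2\le\mathbb E f^2,\qquad \|\mathbb E[\xi f]\|\le\lambda\,\mathbb E|f|+e^{-\lambda^2/2}. \tag{8}$$
To see this, take the inner product with a unit vector $v$. The first bound is the Cauchy–Schwarz inequality. The second follows by splitting the expectation according to whether $|\langle\xi,v\rangle|\le\lambda$. It is a form of the level-1 inequality [23].

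Let $\alpha>0$ be the probability that a centered Gaussian of variance $\theta$ falls in $(0,1)$. Gaussian integration by parts gives $\mathbb E[\xi\,\varphi(\langle\xi,y_m\rangle)]=\alpha y_m$. Define $v_i=\mathbb E[\xi h_i]/\alpha$. By (7), and by (8) with $\lambda=\sqrt{2\ln(1/\delta)}$,
$$\sum_{m\in X}\|v_m-y_m\|^2=O(\eta N),\qquad\int_J\|v_m-v_w\|=O\big(\delta\sqrt{\ln(1/\delta)}\,N\big).$$
Since $1/\delta\le\eta^{-9}\ln n$ and $\ln\ln n\ge1$, we have $\ln(1/\delta)\le10\ln(1/\eta)\ln\ln n$. It follows that $\delta\sqrt{\ln(1/\delta)\ln n}\le\eta$. The left side in Lemma 3 is therefore $O(\eta N)$, which is a contradiction for sufficiently small $\eta$. □

### 4.2 Properties of the SDP Solution

**Lemma 4** *The function $d$ satisfies the triangle inequality. Moreover, let $m$ and $m'$ be acceptable to $w$, with $m\succeq_w m'$ and $a(m,w)\le\theta$, and let $u=b(m',w)$. Then*
$$d(m,m')\le2(\theta-u)+2\big(a(m',w)-u\big).$$

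*Proof* Let $o$ be the option of $m$ whose interval contains $\theta$. Let $F_m$ be the prefix ending with $o$ with probability $\lambda_o$, and the prefix just before $o$ otherwise. Make these choices independently for different men. Then $\mathbb EF_m=\bar y_m$ and $\mathbb E\|F_m\|^2=\theta$. So for $m\ne m'$,
$$d(m,m')=2\theta-2\langle\bar y_m,\bar y_{m'}\rangle=\mathbb E\|F_m-F_{m'}\|^2. \tag{9}$$
Averaging (4) proves the triangle inequality.

Every prefix of $m$ either is contained in both possible values of $F_m$ or contains both. Hence $\mathbb E\|F_m-H(m,w)\|^2=|\theta-a(m,w)|$, and likewise for $m'$. Write $a=a(m,w)$ and $a'=a(m',w)$. By (5), $u\le a\le\theta$ and $u\le a'$, which settles the case $m=m'$. Otherwise, apply (4) along the sequence
$$F_m,\ H(m,w),\ B(m',w),\ H(m',w),\ F_{m'},$$
and use (5). This gives
$$d(m,m')\le(\theta-a)+(a-u)+(a'-u)+|\theta-a'| .$$
Finally, $|\theta-a'|\le(\theta-u)+(a'-u)$. □

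### 4.3 Bounding $Z$

In this subsection we consider an arbitrary run. Let $M$ be its matching, and let $X$ and $W$ be its sets of matched men and women. For $s=0$, what follows is a version of the charging argument of Lam and Plaxton [18] in which we keep track of the slack.

A point $(m,t)$ is *active* if $t<r_m$. It is *low* if it is idle, or if it lies at a woman $w\in W$ with $M(w)\succ_w m$. For $w\in W$, the low points at $w$ have measure $u_w-x_{\bot_w}$, and the other points at $w$ have measure $1-u_w$. Proposition 2(ii) and (5) give the following.

(∗) *An active point $(m,t)$ that is not low lies at a woman $w\in W$ with $M(w)=_w m$, $q_w\ge p_m$, and $u_w\le a(m,w)\le t$.*

Define two functions on points:
$$g(m,t)=\begin{cases}\dfrac{p_m-t}{1-t}&\text{if it is active,}\\[2mm]0&\text{otherwise,}\end{cases}\qquad G(m,t)=\begin{cases}1&\text{if it is low,}\\ \dfrac{q_w-u_w}{1-u_w}&\text{if it is not low and lies at }w\in W,\\0&\text{if it lies at a single woman.}\end{cases}$$
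Both take values in $[0,1]$, and
$$\int_{\text{points at }w}G=q_w-x_{\bot_w}\qquad(w\in W). \tag{10}$$
The *slack* of a point is $\sigma=G-g$. The *total slack* is $R=\int\sigma+\sum_{w\in W}x_{\bot_w}$, where the integral is over all points.

Call $m\in X$ *typical* if $|r_m-\theta|\le1/100$, and call $w\in W$ typical if her partner is. All other matched persons are *atypical*. For typical persons, the values $r_m$, $p_m$, and $q_w$ lie in $[0.62,0.65]$.

**Lemma 5** *We have $\sigma\ge0$ everywhere. If $m$ is typical, then:*

*(i) every low point of $m$ has $\sigma\ge1/3$;*

*(ii) every active point $(m,t)$ lying at a woman $w$ has $\sigma\ge\frac13\max\{|q_w-p_m|,\ t-u_w\}$.*

*Proof* At a low point, $\sigma=1-g\ge1-p_m$. At an inactive point, $\sigma=G\ge0$. At any other point, (∗) gives
$$\sigma=\frac{1-p_m}{1-t}-\frac{1-q_w}{1-u_w}\ge(1-p_m)(t-u_w)+(q_w-p_m),$$
and both terms on the right are nonnegative. For typical $m$ we have $1-p_m\ge1/3$, and the claims follow. □

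**Lemma 6**
$$Z+\frac12\sum_{m\in X}(r_m-\theta)^2+R\ \le\ \Big(1+\frac1e+\varepsilon\Big)|M|+e\sum_{m\in X}s_m(\theta-r_m)^+ .$$

*Proof* Since $G=1$ on idle points, $Z=\int(1-G)+\int_{\text{non-idle}}G$. Also, $g=1$ on all points of single men. By (10) and Proposition 2(i),
$$Z+R=\sum_{m\in X}\int_0^1(1-g(m,t))\,dt+\sum_{w\in W}q_w\le\varepsilon|M|+\sum_{m\in X}\Big(p_m+\int_0^1(1-g(m,t))\,dt\Big).$$
Write $p=p_m$, $r=r_m$, and $\Lambda(r)=-\ln(1-r)$. The term of $m$ equals
$$p+1-r+(1-p)\Lambda(r)=1+(1-r)\Lambda(r)+(p-r)\big(1-\Lambda(r)\big).$$
The function $(1-r)\Lambda(r)$ attains its maximum $1/e$ at $\theta$, and its second derivative is at most $-1$. So it is at most $1/e-(r-\theta)^2/2$. By convexity of $\Lambda$, we have $1-\Lambda(r)\le e(\theta-r)$. Since $0\le p-r\le s_m$, the lemma follows. □

From now on, unprimed symbols refer to the base run. If that run is tight, Lemma 6 gives
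$$\frac12\sum_{m\in X}(r_m-\theta)^2+R\le2\varepsilon N . \tag{11}$$
In particular, it then has only $O(\varepsilon N)$ atypical persons.

### 4.4 Proof of Lemma 1

Property (6) follows from the triangle inequality and $\delta/\Delta\le\eta$.

No two men of $U$ conflict. So for $m\in U$, each term of the minimum in Step 2(c) is at least $\varphi(\langle\xi,y_m\rangle)-\eta$, while the term for $k=m$ equals $\varphi(\langle\xi,y_m\rangle)$. The sum in the lemma is therefore at most $\eta^2N+2|P|$, and it remains to prove $\mathbb E|P|\le\eta N$. This is a form of the structure theorem of [1, 20]. We include a proof, following the variance argument of Barak and Steurer [2].

Suppose that $\mathbb E|P|>\eta N$. For $m\in X$ and an integer $j\ge0$, let
$$D_j(m)=\max\{\langle\xi,y_k-y_m\rangle:\ k\in X,\ d(m,k)\le j\Delta\}.$$
This is nondecreasing in $j$, and $D_0(m)=0$. It is a $\sqrt{j\Delta}$-Lipschitz function of $\xi$, so its variance is at most $j\Delta$ by the Gaussian Poincaré inequality [4].

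Orient each pair of $P$ from a tail $m$ to a head $m'$ so that $\langle\xi,y_{m'}-y_m\rangle\ge\eta$. The triangle inequality gives $D_{j+1}(m)\ge D_j(m')+\eta$. Replacing $\xi$ by $-\xi$ preserves $P$ and reverses the orientations. Hence each man $m$ is a head and a tail with the same probability $\pi_m$.

Sum the last inequality over $P$ and take expectations. The covariance of $D_j(m)$ with any indicator is at most $\sqrt{j\Delta}$ in absolute value, so
$$\sum_{m\in X}\pi_m\,\mathbb E\big[D_{j+1}(m)-D_j(m)\big]\ge\eta^2N-2N\sqrt{(j+1)\Delta}.$$
The right side is at least $\eta^2N/2$ whenever $j+1\le j^*$, where $j^*=\lfloor\eta^4/(16\Delta)\rfloor\ge5\sqrt{\ln n}/\eta^2$. The increments are nonnegative and $\pi_m\le1$. Summing over $j$, we find a man $m$ with $\mathbb ED_{j^*}(m)\ge\frac52\sqrt{\ln n}$. But
$$\mathbb ED_{j^*}(m)\le\mathbb E\max_k\langle\xi,y_k\rangle\le\sqrt{2\ln n},$$
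a contradiction. □

### 4.5 Proof of Lemma 2

We call PROPOSE($s$) the *second run* and mark its quantities with primes. Both runs are assumed tight throughout this subsection.

Lemma 6 for the base run gives $Z\le(1+1/e+\varepsilon)N$. Tightness of the second run then gives $|M'|\le2N$. Now apply Lemma 6 to the second run, using
$$e\,s_m(\theta-r'_m)^+\le(r'_m-\theta)^2/4+e^2\delta^2 .$$
By tightness of the second run and of the base run, respectively, we obtain
$$\sum_{m\in X'}(r'_m-\theta)^2+R'=O(\delta^2N),\qquad |M'|\ge N-O(\delta^2N). \tag{12}$$
So the second run has $O(\delta^2N)$ atypical persons.

Call a man *ordinary* if he is matched and typical in both runs. We first show that the two runs match almost the same people.

**Lemma 7** *All but $O(\delta^2N)$ men of $X\cup X'$ are ordinary, and $|W\setminus W'|=O(\delta^2N)$.*

*Proof* For the first claim, by (11) and (12) it suffices to bound $|X'\setminus X|$. Consider the points of $(X'\setminus X)\times[0,1/4)$. Discard a point if its man is atypical in the second run, if it is low in the second run, or if it lies at a woman who is atypical in either run. By Lemma 5(i), (11), and (12), the discarded measure is $O(\delta^2N)$.

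A remaining point $(m,t)$ is active in the second run. By (∗), it lies at a woman $w$ with $M'(w)=_w m$ and $u'_w\le1/4$. Since $m$ is single in the base run, Proposition 2(ii) shows that $w\in W$. As $q_w<1$, it also shows that $M(w)\succ_w m$. Thus $M(w)\succ_w M'(w)$.

Now consider the points at $w$ whose men are at least as good for her as $M(w)$. Their measure is $1-u_w\ge1-q_w\ge0.35$. In the second run they are not low, and by (∗) they are not active. So they have $\sigma'=G'\ge q'_w-u'_w\ge0.37$. Hence there are only $O(R')$ such women $w$. Each carries measure at most 1, and therefore $|X'\setminus X|=O(\delta^2N)$.

For the second claim, let $S$ be the set of points at women of $W\setminus W'$. By (10),
$$\sum_{w\in W\setminus W'}q_w\le R+\int_S g .$$
Every point $(m,t)\in S$ is inactive in the second run, so $m\in X'$ and $t\ge r'_m$. The non-ordinary men contribute $O(\delta^2N)$ to the integral. For an ordinary man, $g(m,t)\le3(r_m-t)^+$, so his contribution is at most $\frac32(r_m-r'_m)^2$. These terms sum to $O(\delta^2N)$ by (11) and (12). Since $q_w\ge0.62$ for typical $w$, the claim follows. □

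The next lemma is the key step. It shows that the last term in Lemma 6, which is the apparent cost of the delays, is almost entirely recovered as slack.

**Lemma 8** $\ \sum_{m\in X'}(r'_m-\theta)^2=O(\eta\delta^2N)$.

*Proof* By Lemma 6 and tightness, it suffices to prove
$$R'\ge e\sum_{m\in X'}s_m(\theta-r'_m)^+-O(\eta\delta^2N). \tag{13}$$
Let $T$ consist of the points $(m,t)$ such that $m$ is ordinary and $r'_m\le t<\min\{r_m,\theta\}$, excluding those that lie at women of $W\setminus W'$. By (12) and the Cauchy–Schwarz inequality, $T$ has measure $O(\delta N)$.

Before the exclusion, an ordinary man contributes length at least $(\theta-r'_m)^+-|r_m-\theta|$. By (11), $\sum_{m\in X}|r_m-\theta|\le2\eta\delta N$. Using Lemma 7, $s_m\le\delta$, and $\delta\le\eta$, we get
$$\int_Ts_m\ge\sum_{m\in X'}s_m(\theta-r'_m)^+-O(\eta\delta^2N). \tag{14}$$

The points of $T$ are active in the base run, so each is idle or lies at a woman of $W\cap W'$. They are inactive in the second run, so $\sigma'=G'$ on $T$. Let $T_1\subseteq T$ be the set where $G'<3\delta$. On $T\setminus T_1$ we have $\sigma'\ge e\,s_m$.

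Take $(m,t)\in T_1$. It is not low in the second run, so it lies at a woman $w$ with $m\succeq_w m'$, where $m'=M'(w)$. Put $u=u'_w$ and $\gamma=q'_w-u$. Then $u\le a(m,w)\le t<\theta$ and $G'=\gamma/(1-u)$. Hence $\gamma<3\delta$ and $q'_w<1$. Proposition 2(i) gives
$$\big(a(m',w)-u\big)+s_{m'}\le\gamma ,$$
where both terms on the left are nonnegative. By Lemma 4, $d(m,m')\le2(\theta-u)+6\delta$. By (6),
$$\gamma\ge s_{m'}\ge s_m-2\eta(\theta-u)-6\eta\delta .$$
Convexity gives $1/(1-u)\ge e-e^2(\theta-u)$. Since $\gamma<3\delta\le3\eta$, we conclude that
$$\sigma'(m,t)\ge e\,s_m-O(\eta)\,(\theta-u'_w+\delta)\qquad\text{on }T_1. \tag{15}$$

We claim that $\int_{T_1}(\theta-u'_w)=O(\delta^2N)$. Write
$$\theta-u'_w=(\theta-t)+(t-u_w)+(u_w-u'_w),$$
and bound the three integrals in turn.

(a) The first is at most $\frac12\sum_{m\in X'}(\theta-r'_m)^2=O(\delta^2N)$.

(b) The second is at most $3R=O(\varepsilon N)$, by Lemma 5(ii) for the base run.

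(c) The third is at most $\sum_w(u_w-u'_w)^+$, taken over the women at whom some point of $T_1$ lies. This sum is the measure of those points at these women whose man $k$ satisfies $M(w)\succ_w k\succeq_w M'(w)$. Such a man belongs to $X'$, since otherwise Proposition 2(ii) would give $q'_w=1$. The non-ordinary men of $X'$ account for measure $O(\delta^2N)$. The remaining points are low points of typical men in the base run, so their measure is at most $3R$.

This proves the claim. Integrating over $T$ and using (15), we get $R'\ge e\int_Ts_m-O(\eta\delta^2N)$. Together with (14), this gives (13). □

We can now prove Lemma 2. Put $h_m=\varphi((p'_m-\theta)/\delta)$ for every man. Put $h_w=\varphi((q'_w-\theta)/\delta)$ for $w\in W'$, and $h_w=0$ for the other women. By Lemma 7, the non-ordinary men contribute $O(\delta^2N)$ to each of the two quantities in Lemma 2.

Let $m$ be ordinary. Then $p'_m=r'_m+s_m$, so $|h_m-s_m/\delta|\le|r'_m-\theta|/\delta$. The first bound now follows from Lemma 8. The points of $m$ in $J$ are active in the second run, so Lemma 5(ii) gives $|h_m-h_w|\le3\sigma'/\delta$ on them. The second bound follows from (12). □

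### 4.6 Proof of Lemma 3

Only the base run is involved here, and (11) holds. We begin with three estimates.

First, let $W_0$ be the set of typical women with $u_w\le1/10$. From $X\times[0,1/10)$, remove the points of atypical men, the low points, and the points at atypical women. This removes measure $O(\varepsilon N)$. By (∗), every remaining point lies at a woman of $W_0$. Hence
$$|W_0|\ge N/10-O(\varepsilon N). \tag{16}$$

Second, let $J_0$ be the set of points at women of $W_0$ that are not low. Each $w\in W_0$ carries measure $1-u_w\ge0.9$ of $J_0$. Let $(m,t)\in J_0$. Then $m\in X$, since otherwise (∗) would give $q_w=1$. Also $G\ge q_w-u_w\ge0.52$. If $m$ is typical and $t\ge1/2$, then $g\le0.3$, and so $\sigma\ge0.22$. Thus $J_0\setminus J$ has measure $O(\varepsilon N)$.

Third, call $m\in X$ *coarse* if one of his intervals contains $[1/2,\theta]$. Suppose that $m$ is coarse and typical, and let $0.55\le t<0.6$. The point $(m,t)$ is active. It is either low or, by (∗), satisfies $t-u_w\ge t-a(m,w)\ge0.05$. In both cases Lemma 5 gives $\sigma\ge1/60$. Thus there are $O(\varepsilon N)$ coarse men.

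Now apply Proposition 1 to the vectors $v_i$ with $\tau=1/10$, and let $C(i)$ denote the cluster of person $i$. Fix a partition for which the points of $J$ with $C(m)\ne C(w)$ have measure at most
$$O(\sqrt{\ln n})\int_J\|v_m-v_w\| . \tag{17}$$
For each cluster $C$ meeting $X$, choose a man $k(C)\in C\cap X$ minimizing $\|v_k-y_k\|$, and put $Y_C=\bar y_{k(C)}$. For the other clusters put $Y_C=0$. If $t$ lies in the interval of the option $o$ of $m$, define
$$\omega_C(m,t)=\langle z_o,Y_C\rangle/x_o .$$
By (1) and (2), $0\le\omega_C\le1$. We estimate $\int_{J_0}(1-\omega_{C(w)})$ from both sides.

For each woman $w$, the integral of $\omega_{C(w)}$ over the points at $w$ is at most $\langle z_0,Y_{C(w)}\rangle\le\theta$, again by (1) and (2). Therefore, by (16),
$$\int_{J_0}(1-\omega_{C(w)})\ge(0.9-\theta)|W_0|\ge N/40-O(\varepsilon N). \tag{18}$$

For the upper bound, let $m\in X$ and $k=k(C(m))$. If $k\ne m$, the choice of $k$ gives $\|y_m-y_k\|\le\tau+2\|v_m-y_m\|$. So by (9),
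$$\int_0^{1/2}(1-\omega_{C(m)})\,dt\le\int_0^\theta(1-\omega_{C(m)})\,dt=\theta-\langle\bar y_m,\bar y_k\rangle=\frac{d(m,k)}2\le\tau^2+4\|v_m-y_m\|^2 .$$
If $k=m$, then $\omega_{C(m)}(m,t)=\lambda_o$ for $t\in I_o$. Unless $m$ is coarse, this equals 1 for all $t<1/2$, and the leftmost integral is zero.

Sum these bounds over $X$, and add the contributions of $J_0\setminus J$, of the coarse men, and of the points counted in (17). We obtain
$$\int_{J_0}(1-\omega_{C(w)})\le\frac N{100}+4\sum_{m\in X}\|v_m-y_m\|^2+O(\sqrt{\ln n})\int_J\|v_m-v_w\|+O(\varepsilon N).$$
When $\eta$, and hence $\varepsilon$, is sufficiently small, comparison with (18) proves the lemma. □

## 5 Integrality Gaps

Theorem 1 compares the output with $Z$, so it also bounds the integrality gap.

**Corollary 1** *For every instance $I$ with one-sided ties and $n\ge16$, the value of $SDP(I)$ is at most $\big(1+1/e-c/(\ln n\ln\ln n)\big)\,opt(I)$.*

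The corresponding statement for the LP is false. Consider the following instance from [11], where $n=2k$, $1\le i\le k$, and parentheses enclose a tie.
$$\begin{array}{llll} m_i: & w_1\ \cdots\ w_k\ \ w_{k+i} &\qquad w_i: & (m_1\ \cdots\ m_k)\ \ m_{k+i}\\ m_{k+i}: & w_i &\qquad w_{k+i}: & m_i \end{array}$$
It is shown there that the optimum is $k$, while the LP has a solution of value $k+k(1-1/k)^k$. The LP gap is therefore at least $1+1/e-O(1/n)$. For large $n$, no comparison with the LP value can give Theorem 1.

Our relaxation is exact on this instance. For $1\le i,j\le k$ put
$$E_i=z_0-\sum_{j'\le k}z_{(m_i,w_{j'})},\qquad E'_j=z_0-\sum_{i'\le k}z_{(m_{i'},w_j)} .$$
Here $E'_j=B(m_i,w_j)$, and $E_i$ is a subsum of $z_0-H(m_i,w_j)$. By (2) and (3), $\langle E_i,E'_j\rangle=0$ for all $i,j$. The vectors $\sum_iE_i$ and $\sum_jE'_j$ are thus both equal and orthogonal, so they vanish. Taking inner products with $z_0$ shows that $x_o=0$ for all pairs $(m_i,w_{k+i})$ and $(m_{k+i},w_i)$. Hence $Z=k$.

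## 6 Concluding Remarks

We have shown that, with one-sided ties, a randomized polynomial-time algorithm achieves the ratio $1+1/e-\Omega(1/(\log n\log\log n))$. The gain is quadratic in the size $\delta$ of the delays. Lemmas 1 and 3 each limit $\delta$ to order $1/\sqrt{\log n}$, and the factor $\log\log n$ enters only through the second inequality of (8). Natural questions are whether this factor can be removed, whether a different rounding gains $\Omega(1/\sqrt{\log n})$, and whether the algorithm can be derandomized.

## References

1. S. Arora, S. Rao, and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *J. ACM*, Vol. 56(2), 2009.
2. B. Barak and D. Steurer, "Proofs, beliefs, and algorithms through the lens of sum-of-squares," lecture notes, 2016.
3. F. Bauckholt, K. Pashkovich, and L. Sanità, "On the approximability of the stable marriage problem with one-sided ties," arXiv:1805.05391, 2018.
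4. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
5. M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," In *Proc. FOCS*, 1998.
6. B. Dean and R. Jalasutram, "Factor revealing LPs and stable matching with ties and incomplete lists," In *Proc. MATCH-UP*, 2015.
7. S. Dudycz, P. Manurangsi, and J. Marcinkowski, "Tight inapproximability of minimum maximal matching on bipartite graphs and related problems," In *Proc. WAOA*, 2021.
8. D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, Vol. 69, pp. 9–15, 1962.
9. M. M. Halldórsson, K. Iwama, S. Miyazaki, and H. Yanagisawa, "Improved approximation results for the stable marriage problem," *ACM Trans. Algorithms*, Vol. 3(3), 2007.
10. C.-C. Huang and T. Kavitha, "An improved approximation algorithm for the stable marriage problem with one-sided ties," In *Proc. IPCO*, LNCS 8494, pp. 297–308, 2014.
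11. K. Iwama, S. Miyazaki, and H. Yanagisawa, "A 25/17-approximation algorithm for the stable marriage problem with one-sided ties," *Algorithmica*, Vol. 68, 2014.
12. W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, Vol. 26, pp. 189–206, 1984.
13. G. Karakostas, "A better approximation ratio for the vertex cover problem," *ACM Trans. Algorithms*, Vol. 5(4), 2009.
14. Z. Király, "Better and simpler approximation algorithms for the stable marriage problem," *Algorithmica*, Vol. 60, pp. 3–20, 2011.
15. J. Koenemann, K. Pashkovich, and N. Tofigzade, "Approximating stable matchings with ties of bounded size," arXiv:2005.05228, 2020.
16. R. Krauthgamer and N. Petruschka, "Lipschitz decompositions of finite $\ell_p$ metrics," arXiv:2502.01120, 2025.
17. C.-K. Lam and C. G. Plaxton, "A (ln 4)-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists," technical report, University of Texas at Austin, 2018.
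18. C.-K. Lam and C. G. Plaxton, "A (1 + 1/e)-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists," In *Proc. SODA*, 2019.
19. C.-K. Lam and C. G. Plaxton, "Maximum stable matching with one-sided ties of bounded length," *Theory Comput. Syst.*, Vol. 66, 2022.
20. J. R. Lee, "On distance scales, embeddings, and efficient relaxations of the cut cone," In *Proc. SODA*, 2005.
21. D. F. Manlove, R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita, "Hard variants of stable marriage," *Theoret. Comput. Sci.*, Vol. 276, pp. 261–279, 2002.
22. E. McDermid, "A 3/2-approximation algorithm for general stable marriage," In *Proc. ICALP*, LNCS 5555, pp. 689–700, 2009.
23. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
24. OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.
25. Y. Yokoi, "An approximation algorithm for maximum stable matching with ties and constraints," arXiv:2107.03076, 2021.
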